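\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[The exact relaxation condition for a hybrid method]{The exact relaxation condition for a hybrid method for equilibrium problems and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper determines the relaxation parameters $\alpha_n\in[0,1]$ for which Hieu's hybrid method, with a corrected first step and cut, converges for all monotone equilibrium problems and nonexpansive mappings in its class. The condition $\sum(1-\alpha_n)^2=\infty$ is necessary and sufficient, and one problem in the plane defeats every sequence that violates it. For nondecreasing $\alpha_n$, the condition remains exact if the equilibrium cuts and the fixed point cuts of the last $m$ iterations are all kept, for any fixed $m$. This is shown by examples in $\R^4$ in which the nonexpansive mapping has no effect on the iterates.
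\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Throughout, $H$ denotes a real Hilbert space, $C\subset H$ a nonempty closed convex set and $f$ a real function on $C\times C$. The equilibrium problem \cite{BO} asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge 0\ \ \forall y\in C\}.$$
For $f(x,y)=\ip{Ax}{y-x}$ this is a variational inequality. We are interested in solutions that also belong to the fixed point set $F(S)$ of a nonexpansive mapping $S:C\to C$.

If $F(S)\ne\emptyset$, Mann's iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n$ converges weakly to a fixed point whenever $\sum\alpha_n(1-\alpha_n)=\infty$ \cite{Reich}. Its residual is $O\big((\sum_{j<n}\alpha_j(1-\alpha_j))^{-1/2}\big)$, see \cite{CSV}. To obtain strong convergence, Nakajo and Takahashi \cite{NaT} combined it with a projection of Haugazeau's type \cite{BC}:
\begin{equation*}
\left\{\begin{array}{l}
t_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
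C_n=\{z\in C:\|t_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\ip{x_0-x_n}{z-x_n}\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{array}\right.
\end{equation*}
Nadezhkina and Takahashi \cite{NT} added an extragradient step for a variational inequality. Malitsky and Semenov \cite{MS} showed that a variational inequality can be solved without that step if the cut $C_n$ is shifted. Building on their idea, Hieu \cite{H} proposed the scheme
\begin{equation}\label{hieu}
\left\{\begin{array}{l}
y_{n+1}=\argmin\limits_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\
z_{n+1}=\alpha_ny_{n+1}+(1-\alpha_n)Sy_{n+1},\\
x_{n+1}=P_{\Omega_n}(x_0).
\end{array}\right.
\end{equation}
Here $\Omega_n$ is the intersection of two halfspaces, one of which is built from whichever of $y_{n+1},z_{n+1}$ is farther from $x_n$. He also suggested a version with three halfspaces that uses both points \cite[Remark 2]{H}.

The theorems of \cite{H,NT,NaT} assume $\sup\alpha_n<1$. For a shrinking projection method, Kimura and Takahashi \cite{KT} need only $\liminf\alpha_n<1$. The experiments in \cite{H} indicate that (\ref{hieu}) is sensitive to $\alpha_n$, so one may ask how far the assumption can be weakened, and in particular whether Mann's condition is enough. It is not. The right condition is
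\begin{equation}\label{cond}
\sum_{n=1}^\infty(1-\alpha_n)^2=\infty .
\end{equation}
We prove the following, under the other hypotheses of \cite{H} and with the two corrections described in Remark \ref{rem:corr}.
\begin{itemize}
\item[i.] For an arbitrary sequence in $[0,1]$, the method with two halfspaces converges to the nearest common solution for all problems if and only if (\ref{cond}) holds. A single planar problem proves the necessity (Corollary \ref{cor1}).
\item[ii.] Put $B_N=\sum_{n\le N}(1-\alpha_n)^2$. If $B_N\ge1$ and $y_0=y_1$, the smallest fixed point residual of that method in $N$ iterations has worst-case order exactly $B_N^{-1/2}$ (Corollary \ref{cor2}).
\item[iii.] For nondecreasing $\alpha_n$, condition (\ref{cond}) is also necessary and sufficient for the version with three halfspaces, even if both cuts of each of the last $m$ iterations are kept. The examples lie in $\R^4$ for every $m$ (Corollary \ref{cor3}).
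\end{itemize}
For instance, $\alpha_n=1-n^{-p}$ with $p>0$ is admissible exactly when $p\le1/2$, whereas Mann's iteration allows $p\le1$.

The sufficiency is a short refinement of the summation argument in \cite{H,MS}. Such arguments are also used for best-iterate bounds, recently in \cite{DM}. Our main contribution is the two lower bounds. The closest earlier examples that we know are those of Pang \cite[Section 7]{P}, in which Haugazeau's method converges sublinearly for two halfspaces, and arbitrarily slowly without a linear error bound. We use the same basic effect: a step of length $\delta$ orthogonal to $x_n-x_0$ increases $\|x_n-x_0\|^2$ only by $\delta^2$. The new task is to prevent long steps for all admissible parameters. In our first example this is done by the farthest point rule itself, and in the second by a slow rotation.

Section \ref{pre} collects the assumptions and two lemmas. Section \ref{main} states the algorithms and proves that (\ref{cond}) is sufficient. Section \ref{ex} contains the two examples.

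\section{Preliminaries}\label{pre}
The assumptions on $f$ are those of \cite{H}, with constants $c_1,c_2>0$:
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for $x,y\in C$;
\item[(A2)] $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for $x,y,z\in C$;
\item[(A3)] $f$ is jointly weakly continuous;
\item[(A4)] each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
\end{itemize}
By a \emph{problem} we mean data $H,C,f,S$ such that (A1)--(A4) hold, $S:C\to C$ is nonexpansive, and the closed convex set $F=EP(f,C)\cap F(S)$ is nonempty. We write $r_+=\max\{r,0\}$.

\begin{lemma}[\cite{GK}]\label{demi}
If $p_n\in C$, $p_n\rightharpoonup p$ and $p_n-Sp_n\to0$, then $Sp=p$.
\end{lemma}

The next lemma is a form of the familiar formula for the projection onto two halfspaces, cf.\ \cite{BC}.

\begin{lemma}\label{two}
Let $x,g\in H$ and $\gamma\in\R$. Suppose that the set
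$$\{z\in H:\ip{x}{z-x}\ge0,\ \ip{g}{z-x}\ge\gamma\}$$
is nonempty, and let $x^+$ be its point of least norm.
\begin{itemize}
\item[\rm i.] There are $\mu,t\ge0$ such that $x^+=\mu x+tg$ and
$$\ip{x^+}{p-x^+}=\mu\ip{x}{p-x}+t\big(\ip{g}{p-x}-\gamma\big),\quad\forall p\in H.$$
\item[\rm ii.] Suppose that $x\ne0$ and $g^\perp:=g-\ip gx x/\|x\|^2\ne0$, and put $t=\gamma_+/\|g^\perp\|^2$. If $t\|g\|\le\|x\|$, then $x^+=x+tg^\perp$, and {\rm i.} holds with this $t$.
\end{itemize}
\end{lemma}
\begin{proof}
The constraints are affine, so $x^+$ is characterized by the Karush--Kuhn--Tucker conditions. These give $x^+=\mu x+tg$, and complementary slackness gives the identity. In ii., the point $x+tg^\perp$ satisfies the conditions with $\mu=1-t\ip gx/\|x\|^2\ge0$.
\end{proof}

\section{Convergence analysis}\label{main}
From now on we fix $c_1,c_2$ and parameters
$$0<\lambda<\frac1{2(c_1+c_2)},\qquad k>\frac1{1-2\lambda(c_1+c_2)},\qquad \alpha_n\in[0,1].$$
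We put
$$\kappa_1=2\lambda c_1,\qquad \kappa_2=1-\frac1k-2\lambda c_2,\qquad \beta_n=1-\alpha_n,\qquad B_n=\sum_{j=1}^n\beta_j^2 .$$
Thus $0<\kappa_1<\kappa_2<1<k$ and $B_0=0$.

\begin{algorithm}\label{alg1}
\textbf{Initialization.} Take $x_0=x_1\in H$ and $y_0\in C$. Compute $y_1$ from the first line of (\ref{hieu}) with $n=0$. Then repeat the following steps for $n=1,2,\dots$

\noindent\textbf{Step 1.} Compute $y_{n+1}$ and $z_{n+1}$ from (\ref{hieu}). Let $w_{n+1}$ be the one farther from $x_n$, with ties broken arbitrarily, and put
$$\epsilon_n=k\|x_n-x_{n-1}\|^2+\kappa_1\|y_n-y_{n-1}\|^2-\kappa_2\|y_{n+1}-y_n\|^2.$$
\textbf{Step 2.} Let $x_{n+1}=P_{\Omega_n}(x_0)$, where $\Omega_n=C_n\cap Q_n$ and
$$C_n=\{z\in H:\|w_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\qquad Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\}.$$
\end{algorithm}

\begin{algorithm}\label{alg2}
Fix an integer $m\ge1$. Proceed as in Algorithm \ref{alg1}, but with
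$$\Omega_n=Q_n\cap\bigcap_{j=\max\{1,n-m+1\}}^{n}(C_j^1\cap C_j^2),$$
$$C_j^1=\{z\in H:\|z_{j+1}-z\|\le\|y_{j+1}-z\|\},\qquad C_j^2=\{z\in H:\|y_{j+1}-z\|^2\le\|x_j-z\|^2+\epsilon_j\}.$$
\end{algorithm}
For $m=1$ this is the version with three halfspaces from \cite{H}. Note that $C_n^1\cap C_n^2\subset C_n$.

\begin{remark}\label{rem:corr}
Algorithm \ref{alg1} differs from the statement in \cite{H} in two places. First, $c_1$ and $c_2$ are interchanged in the definition of $\epsilon_n$ there. We use the order that its proof gives, which is also the order in \cite{H2}. Second, \cite{H} allows any $y_0=y_1\in C$. Then $C_1$ can be empty, as happens for $f=0$, $C=H$, $S=I$ and $y_1\ne x_0$. We compute $y_1$ as in \cite{MS}. In both of our examples the computed $y_1$ equals $y_0$, and (A2) holds with the constants in either order. So the examples also apply to the algorithm as printed in \cite{H}.
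\end{remark}

The following lemma comes from \cite[Lemma 6]{H}. In view of Remark \ref{rem:corr} we include its proof.

\begin{lemma}\label{valid}
For both algorithms, $F\subset C_n^1\cap C_n^2$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $p\in F$. Then $p\in C_n^1$ because $S$ is nonexpansive. The optimality condition for $y_{n+1}$ is
\begin{equation}\label{prox}
\ip{y_{n+1}-x_n}{y-y_{n+1}}\ge\lambda\big(f(y_n,y_{n+1})-f(y_n,y)\big),\quad\forall y\in C,\ n\ge0.
\end{equation}
We use it with $y=p$, noting that $f(y_n,p)\le0$. Then we use (A2), and (\ref{prox}) at the index $n-1$ with $y=y_{n+1}$. This gives
$$\ip{y_{n+1}-x_n}{p-y_{n+1}}\ge\ip{x_{n-1}-y_n}{y_{n+1}-y_n}-\lambda c_1\|y_n-y_{n-1}\|^2-\lambda c_2\|y_{n+1}-y_n\|^2.$$
Twice the left side is $\|x_n-p\|^2-\|y_{n+1}-p\|^2-\|x_n-y_{n+1}\|^2$. Moreover,
\begin{align*}
&\|x_n-y_{n+1}\|^2+2\ip{x_{n-1}-y_n}{y_{n+1}-y_n}\\
&\qquad=\|x_n-y_n\|^2+\|y_{n+1}-y_n\|^2-2\ip{x_n-x_{n-1}}{y_{n+1}-y_n}\\
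&\qquad\ge(1-1/k)\|y_{n+1}-y_n\|^2-k\|x_n-x_{n-1}\|^2 .
\end{align*}
Hence $\|x_n-p\|^2-\|y_{n+1}-p\|^2\ge-\epsilon_n$, that is, $p\in C_n^2$.
\end{proof}

\begin{theorem}\label{th1}
Apply Algorithm \ref{alg1} or \ref{alg2} to a problem, and put $x^\dagger=P_F(x_0)$ and $D=\|x^\dagger-x_0\|$. Then
\begin{equation}\label{upper}
\sum_{n=1}^\infty\beta_n^2\|y_{n+1}-Sy_{n+1}\|^2\le8(k+2)D^2+8\|y_1-y_0\|^2 .
\end{equation}
If {\rm(\ref{cond})} holds, then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $x^\dagger$.
\end{theorem}
\begin{proof}
\textbf{Claim 1.} $F\subset\Omega_n$ for all $n\ge1$, and $\sum\|x_{n+1}-x_n\|^2\le D^2$.

We have $Q_1=H$, and $\Omega_n\subset Q_{n+1}$ by the characterization of the projection. So the inclusion follows from Lemma \ref{valid} by induction. The definition of $Q_n$ gives
\begin{equation}\label{Q}
\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\quad\forall z\in Q_n.
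\end{equation}
Taking $z=x_{n+1}$ and $z=x^\dagger$, we see that $\|x_n-x_0\|$ is nondecreasing and at most $D$. The bound on the series follows by telescoping.

\noindent\textbf{Claim 2.} The inequality (\ref{upper}) holds, and $y_n-x_n\to0$, $z_n-x_n\to0$.

Since $x_{n+1}\in C_n$,
$$\|w_{n+1}-x_n\|^2\le2\|w_{n+1}-x_{n+1}\|^2+2\|x_{n+1}-x_n\|^2\le4\|x_{n+1}-x_n\|^2+2\epsilon_n .$$
Since $\kappa_1<\kappa_2<1$, the partial sums of $\sum\epsilon_n$ are at most $kD^2+\|y_1-y_0\|^2$. Therefore
$$\sum_{n=1}^\infty\|w_{n+1}-x_n\|^2\le2(k+2)D^2+2\|y_1-y_0\|^2 .$$
Both $y_{n+1}$ and $z_{n+1}$ lie within $\|w_{n+1}-x_n\|$ of $x_n$, and $\|z_{n+1}-y_{n+1}\|=\beta_n\|y_{n+1}-Sy_{n+1}\|$. Together with Claim 1, this proves Claim 2.

\noindent\textbf{Claim 3.} If (\ref{cond}) holds, then $x_n\to x^\dagger$.

By (\ref{upper}), there is a subsequence along which $y_{n+1}-Sy_{n+1}\to0$ and $x_n$ converges weakly to some $p$. Along it $y_n$ and $y_{n+1}$ also converge weakly to $p$. Lemma \ref{demi} gives $p\in F(S)$, and (\ref{prox}) with (A1) and (A3) gives $p\in EP(f,C)$. Thus $\lim\|x_n-x_0\|\ge\|p-x_0\|\ge D$. Now (\ref{Q}) with $z=x^\dagger$ shows that the whole sequence converges to $x^\dagger$. By Claim 2, so do $\{y_n\}$ and $\{z_n\}$.
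\end{proof}

\section{Examples of non-convergence}\label{ex}
This section gives one example for each algorithm. In both, $x_0=0$. If $g=w_{n+1}-x_n$ and $\gamma=(\|g\|^2-\epsilon_n)/2$, then $C_n=\{z:\ip g{z-x_n}\ge\gamma\}$, so that Lemma \ref{two} applies. The same holds for $C_n^2$ with $g=y_{n+1}-x_n$.

\medskip
\noindent\textit{Example 1.} Write the points of $\R^2$ as $(v,u)$. Fix $0<a\le1/60$ and put $\nu=(a,\sqrt{1-a^2})$. Let
$$C=\{(v,u):v\ge1\},\qquad f\big((v,u),(v',u')\big)=\frac{|u'|-|u|}{\lambda},\qquad Sy=y+\ip{\nu}{(2,0)-y}_+\,\nu .$$
The bifunction satisfies (A1)--(A4) for all $c_1,c_2>0$. The mapping $S$ is the projection onto a halfplane, and it maps $C$ into $C$. We have
$$E:=EP(f,C)=[1,\infty)\times\{0\},\qquad F=[2,\infty)\times\{0\}.$$
We start from $x_0=(0,0)$ and $y_0=(1,0)$. Then $y_1=y_0$, $x^\dagger=(2,0)$ and $D=2$.

\begin{theorem}\label{th2}
For every sequence $\{\alpha_n\}\subset[0,1]$ and every $n\ge1$, Algorithm \ref{alg1} applied to Example 1 satisfies
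$$\operatorname{dist}(x_n,F)\ge d_n,\qquad\|y_{n+1}-Sy_{n+1}\|\ge ad_n,\qquad\text{where } d_n=\frac1{1+14a^2B_{n-1}} .$$
\end{theorem}
\begin{proof}
Write $x_n=(v_n,u_n)$. Since $x^\dagger\in Q_n$, we have $(v_n-1)^2+u_n^2\le1$. Hence $v_n\ge0$, $|u_n|\le1$, and
$$y_{n+1}=(\max\{v_n,1\},0)=P_E(x_n),\quad n\ge0.$$
In particular $\|y_{n+1}-y_n\|\le\|x_n-x_{n-1}\|$, so $\epsilon_n\ge0$.

We show by induction that $p_n:=(2-d_n,0)\in Q_n$. By (\ref{Q}) this gives $\|x_n\|\le2-d_n$, which implies both assertions. For $n=1$ we have $Q_1=H$. Suppose that $p_n\in Q_n$. Then
$$l:=2-d_n-\max\{v_n,1\}\ge0,\qquad z_{n+1}=y_{n+1}+\delta\nu,\qquad \delta:=a\beta_n(d_n+l)\le a.$$
Since $p_n\in E$,
\begin{equation}\label{e1}
\|x_n-p_n\|^2\ge\|x_n-y_{n+1}\|^2+\|y_{n+1}-p_n\|^2 .
\end{equation}
Also,
\begin{equation}\label{e2}
\|z_{n+1}-p_n\|^2-\|y_{n+1}-p_n\|^2=\delta^2-2\delta al\le\delta^2-2\delta a\beta_nl\le(a\beta_nd_n)^2\le\delta^2 .
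\end{equation}

\noindent\textbf{Case 1.} $w_{n+1}=y_{n+1}$, or $\|x_n-y_{n+1}\|\ge\delta$.

By (\ref{e1}) and (\ref{e2}), $p_n\in C_n\cap Q_n\subset Q_{n+1}$. Since $v_{n+1}\ge0$ and $d_{n+1}\le d_n$, also $p_{n+1}\in Q_{n+1}$.

\noindent\textbf{Case 2.} $w_{n+1}=z_{n+1}$ and $\|x_n-y_{n+1}\|<\delta$.

Here $v_n\ge1-a$ and $|u_n|\le a$, and $g=z_{n+1}-x_n$ has norm at most $2\delta$. The farthest point rule says that $\|g\|\ge\|g-\delta\nu\|$, that is, $\ip g\nu\ge\delta/2$. The unit vector $e=(-u_n,v_n)/\|x_n\|$ is orthogonal to $x_n$, and $\|e-\nu\|\le\arcsin a+a/(1-a)\le3a$. Therefore
$$\|g^\perp\|\ge\ip ge\ge\delta/2-6a\delta\ge2\delta/5 .$$
As $\gamma\le2\delta^2$, the number $t$ in Lemma \ref{two}.ii is at most $25/2$, and $t\|g\|\le25a<\|x_n\|$. So that lemma applies, and $v_{n+1}\ge1-26a\ge1/2$. By Lemma \ref{two}.i, (\ref{e1}) and (\ref{e2}),
$$\ip{x_{n+1}}{p_n-x_{n+1}}\ge\frac t2\big(\|x_n-p_n\|^2-\|z_{n+1}-p_n\|^2+\epsilon_n\big)\ge-\frac{25}4(a\beta_nd_n)^2 .$$
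On the other hand $d_n/d_{n+1}\le1+14a^2\le14/13$, and so
$$\ip{x_{n+1}}{p_{n+1}-p_n}=14a^2\beta_n^2d_nd_{n+1}v_{n+1}\ge\frac{13}2(a\beta_nd_n)^2 .$$
Adding the last two inequalities gives $p_{n+1}\in Q_{n+1}$.
\end{proof}

\begin{corollary}\label{cor1}
For a sequence $\{\alpha_n\}\subset[0,1]$, the following are equivalent:
\begin{itemize}
\item[\rm i.] Algorithm \ref{alg1} converges strongly to $P_F(x_0)$ for all problems and all starting points;
\item[\rm ii.] it does so for Example 1 with $a=1/60$;
\item[\rm iii.] $\sum(1-\alpha_n)^2=\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Clearly i.\ implies ii. Theorem \ref{th2} shows that ii.\ implies iii., and Theorem \ref{th1} that iii.\ implies i.
\end{proof}

\begin{corollary}\label{cor2}
Suppose that $B_N\ge1$. Let $W_N$ be the supremum of $D^{-1}\min_{1\le n\le N}\|y_{n+1}-Sy_{n+1}\|$ over all runs of Algorithm \ref{alg1} with $y_1=y_0$ and $D>0$. Then
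$$\frac1{122\sqrt{B_N}}\le W_N\le\frac{\sqrt{8(k+2)}}{\sqrt{B_N}} .$$
\end{corollary}
\begin{proof}
The upper bound follows from (\ref{upper}). For the lower bound take $a=1/(60\sqrt{B_N})$ in Theorem \ref{th2}. Then $d_n\ge0.99$ for $n\le N$.
\end{proof}

\begin{remark}
The failure in Example 1 is caused by the hybrid projection. If Step 2 is replaced by $x_{n+1}=z_{n+1}$, then $\|y_{n+1}-x^\dagger\|=\prod_{j=1}^{n-1}(1-a^2\beta_j)$. This tends to zero whenever $\sum(1-\alpha_n)=\infty$.
\end{remark}

\noindent\textit{Example 2.} Algorithm \ref{alg2} has no farthest point rule, so it needs a different construction. We build a variational inequality on which $y_{n+1}$ stays ahead of the next $m$ iterates, in a fixed direction, by at least a constant multiple of $\beta_n$. A mapping $S$ that moves $y_{n+1}$ backwards then produces only redundant cuts.

\begin{theorem}\label{th3}
Let $m\ge1$, and suppose that $\sum_{n}\sup_{j\ge n}(1-\alpha_j)^2<\infty$. Then there are a problem with $C=H=\R^4$ and starting points with the following properties.
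\begin{itemize}
\item[\rm i.] $f(x,y)=\ip{Ax}{y-x}$ for a monotone Lipschitz operator $A$, and $S$ is the projection onto a halfspace.
\item[\rm ii.] Algorithm \ref{alg2} generates the same sequence $\{x_n\}$ as it does with $S$ replaced by the identity.
\item[\rm iii.] This sequence converges to a point outside $F(S)$.
\end{itemize}
\end{theorem}
\begin{proof}
We use a small parameter $\omega>0$ and put
$$\theta=\frac1{10\sqrt k},\qquad\rho_0=\omega^6,\qquad\sigma=\omega^8,\qquad\tau=\rho_0+2\sigma .$$
The constants in $O(\cdot)$ and $\asymp$ depend only on $m,k,\lambda,c_1,c_2$, and $\omega$ is taken small enough in terms of these numbers.

We first define two functions. The sequence $b_n=\max\{1/n,\sup_{j\ge n}\beta_j\}$ is nonincreasing and square summable, and $b_1=1$. Put
$$V_1=2,\qquad V_{n+1}=V_n+b_n^2+b_n-b_{n+1},\qquad V=\lim V_n\in[4,\infty).$$
Let $\rho:\R\to\R$ be equal to $\rho_0$ on $(-\infty,2]$, to $\rho_0b_n$ at $V_n$ and to $0$ on $[V,\infty)$, and let it be affine on each $[V_n,V_{n+1}]$. It is nonincreasing and $\rho_0$-Lipschitz.

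Next put $s_{-1}=s_0=0$, $\xi_0=0$ and, for $n\ge1$,
$$s_n=\tfrac12\big(1-(k-\kappa_2)s_{n-1}^2-\kappa_1s_{n-2}^2\big)_+,\qquad \xi_n=\xi_{n-1}+\tau s_{n-1}.$$
We have $0\le s_n\le1/2$, and $s_{n-1}<\theta$ implies $s_n\ge\frac12(1-\frac1{100}-\frac14)>\theta$. Hence $\xi_n\to\infty$, and there is $N\ge3$ such that
\begin{equation}\label{N}
1\le\xi_N\le1+2\tau,\qquad s_{N-2}\ge\theta,\qquad s_N\ge\theta .
\end{equation}
Indeed, let $n$ be the first index with $\xi_n\ge1$. If $s_j<\theta$ for some $j\in\{n,n+2\}$, take $N=j+1$. Otherwise take $N=n+2$. Let $\chi:\R\to\R$ be equal to $\sigma$ on $(-\infty,\xi_{N-2}+\tau]$ and to $0$ on $[\xi_{N-1}+\tau,\infty)$, and affine in between. By (\ref{N}), its Lipschitz constant is $O(\omega^2)$.

Identify $\R^4$ with $\R\times\mathbb C\times\R$, with points $(v,\zeta,u)$, and define
$$T(v,\zeta,u)=(\rho(v),i\omega\zeta,0)+\chi(v+\operatorname{Re}\zeta)\,(1,1,0)+\chi(v-\operatorname{Re}\zeta-\tfrac12)\,(1,-1,0).$$
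The operator $A=-T/\lambda$ is the sum of a skew linear map and the gradient of a convex function, so it is monotone. Its Lipschitz constant is $O(\omega)$, hence at most $2\sqrt{c_1c_2}$. Thus $f(x,y)=\ip{Ax}{y-x}$ satisfies (A1)--(A4). Let $S$ be the projection onto $\{v-u\le V-\rho_0\}$. Then $(V,0,\rho_0)\in F$. We start from $x_0=0$ and $y_0=(\tau,0,0)$, so that $y_1=y_0$.

In Claims 1--4 we study Algorithm \ref{alg2} with the identity in place of $S$. Then $C_j^1=H$ for all $j$, and the last coordinate of every iterate is zero. We write
$$x_n=(v_n,\zeta_n,0),\qquad y_n=(v_n',\eta_n,0),\qquad g_n=y_{n+1}-x_n=Ty_n,$$
and $g_n^\perp$ denotes the component of $g_n$ orthogonal to $x_n$. We have
\begin{equation}\label{dy}
y_{n+1}-y_n=x_n-x_{n-1}+Ty_n-Ty_{n-1}.
\end{equation}
Since $1/k+\operatorname{Lip}(T)^2/\kappa_1\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eps}
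\epsilon_n\ge(1-\kappa_2)\big(k\|x_n-x_{n-1}\|^2+\kappa_1\|y_n-y_{n-1}\|^2\big)\ge0 .
\end{equation}

\noindent\textbf{Claim 1.} $x_{N+1}=x_{N+2}=\bar x:=(\xi_N,-\bar h/\omega,0)$ for some real $\bar h\asymp\omega^5$. With $e=(0,-i,0)$, the ray $\{\bar x+\ell e:\ell\ge0\}$ lies in $Q_{N+2}$ and in $C_j^2$ for all $j\le N+1$.

By induction, $x_n=(\xi_n,0,0)$ and $y_n=(\xi_{n-1}+\tau,0,0)$ for $1\le n\le N$. Indeed, for $n<N$ these formulas give $g_n=(\tau,0,0)$ and $\epsilon_n=\tau^2((k-\kappa_2)s_{n-1}^2+\kappa_1s_{n-2}^2)$, so the next step has length $\tau s_n$. They also give $C_n^2\supset\{v\ge\xi_N\}$ for $n<N$.

At the index $N$ we have $g_N=(\tau-\sigma,-\sigma,0)$, $g_N^\perp=(0,-\sigma,0)$ and
$$\tfrac12(\|g_N\|^2-\epsilon_N)=\tau^2s_N+O(\sigma\tau)\asymp\omega^{12}.$$
So Lemma \ref{two}.ii applies with $t\asymp\omega^{-4}$. It shows that $P_{C_N^2\cap Q_N}(0)=\bar x$, with $\bar h=\omega t\sigma$. This point satisfies the earlier cuts, so it is $x_{N+1}$.

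Next, $\eta_{N+1}=-\sigma$, so $\|g_{N+1}\|=O(\omega^6)$, while $\|x_{N+1}-x_N\|\asymp\omega^4$. By (\ref{eps}), $\epsilon_{N+1}\ge\|g_{N+1}\|^2$. Thus $\bar x\in C_{N+1}^2$ and $x_{N+2}=\bar x$. Finally, $e$ is orthogonal to $\bar x,g_1,\dots,g_N$, and $\ip{g_{N+1}}e=\omega\sigma>0$. This proves the statement about the ray.

\noindent\textbf{Claim 2.} Put $n_0=N+m+1$. For $N+2\le n\le n_0$, both $x_n$ and $y_n$ are $\bar x+O(\bar h)$.

Let $\ell_{N+2}=0$ and $\ell_{n+1}=3\ell_n+2\bar h$, so that $\ell_n\le3^m\bar h$ for $n\le n_0$. We show by induction that
\begin{equation}\label{ray}
\|g_{n-1}\|\le2\bar h,\qquad \bar x+\ell e\in Q_n\cap\bigcap_{j<n}C_j^2\quad\forall \ell\ge\ell_n .
\end{equation}
This holds for $n=N+2$ by Claim 1 and its proof. Suppose that it holds up to $n$. Since $\|x_n\|\ge\|\bar x\|$, the inequality (\ref{Q}) with $z=\bar x+\ell_ne$ gives $\|x_n-\bar x\|\le2\ell_n$. The same bound holds for $x_{n-1}$, so $y_n=x_{n-1}+g_{n-1}=\bar x+O(\bar h)$. As $T\bar x=\bar he+O(\rho_0)$, we get $g_n=\bar he+O(\omega\bar h)$. For $\ell\ge\ell_{n+1}$ it follows that
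$$\ip{g_n}{\bar x+\ell e-x_n}\ge0.9\,\bar h\ell-2.2\,\bar h\ell_n\ge1.8\,\bar h^2\ge\tfrac12\|g_n\|^2 .$$
So $\bar x+\ell e$ lies in $C_n^2$, and hence in $\Omega_n\subset Q_{n+1}$. This proves (\ref{ray}) for $n+1$, and with it the claim.

\smallskip
From the index $n_0$ on, the cuts with $j\le N+1$ are no longer used. Put
$$\rho_n=\rho(v_n),\qquad h_n=\omega|\zeta_n|,\qquad q_n=h_n/\rho_n .$$
Call an index $n\ge N+2$ \emph{regular} if
$$\tfrac12\le v_n<V,\qquad\theta\le q_n\le\omega^{-2},\qquad\|x_n-y_n\|\le Mh_n,\qquad\|x_n-x_{n-1}\|\le Mh_n .$$
By Claim 2, $q_n\asymp\omega^{-1}$ for $N+2\le n\le n_0$. We fix $M\ge2\theta^{-2}$, independent of $\omega$, so that these indices are regular.

\noindent\textbf{Claim 3.} Every $n\ge N+2$ is regular, and
\begin{equation}\label{dv}
|v_{n+1}-v_n|=O(\omega\rho_n^2/\rho_0),\quad n\ge n_0 .
\end{equation}

If $n$ is regular, then $|\zeta_n|\le\omega^3$ and $|\rho(v'_n)-\rho_n|\le M\omega^4\rho_n$. The two terms of $Ty_n$ that contain $\chi$ vanish unless $v_n\le2$, and in that case $\sigma=\omega^2\rho_n$. Also $x_n/\|x_n\|=(1,0,0)+O(\omega^3)$ and $\rho_n=O(h_n)$. Hence
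\begin{equation}\label{g}
g_n=(\rho_n,i\omega\eta_n,0)+O(\omega^2\rho_n),\qquad g_n^\perp=(0,i\omega\eta_n,0)+O(\omega^2h_n),\qquad \eta_n=\zeta_n+O(h_n).
\end{equation}

Now let $n\ge n_0$, and suppose that $N+2,\dots,n$ are regular. The estimates below follow from the inequalities that define regularity, so their constants do not depend on $n$. By (\ref{eps}) and (\ref{g}),
\begin{equation}\label{tup}
t_n:=\frac{(\|g_n\|^2-\epsilon_n)_+}{2\|g_n^\perp\|^2}\le\frac{1+q_n^{-2}}2+O(\omega)\le\theta^{-2}.
\end{equation}
Lemma \ref{two}.ii gives $P_{C_n^2\cap Q_n}(0)=x_n+t_ng_n^\perp$. If $n-m<j<n$, then $x_n\in C_j^2$ and $\zeta_j=\zeta_n+O(h_n)$. So (\ref{g}) gives $\ip{g_j}{g_n^\perp}=h_n^2(1+O(\omega))>0$. Therefore $x_n+t_ng_n^\perp$ satisfies the older cuts too, and
$$x_{n+1}=x_n+t_ng_n^\perp .$$
It follows that $h_{n+1}=h_n(1+O(\omega))$, and that $\|x_{n+1}-x_n\|$ and $\|x_{n+1}-y_{n+1}\|$ are at most
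$$(\theta^{-2}+\theta^{-1}+1+O(\omega))h_n\le Mh_{n+1}.$$
Since $x_{n+1}-x_n$ is orthogonal to $x_n$,
$$|v_{n+1}-v_n|\le2|\zeta_n|\,|\zeta_{n+1}-\zeta_n|=O(\omega^{-1}h_n^2)=O(\omega^{-5}\rho_n^2),$$
which is (\ref{dv}). Consequently $\rho_{n+1}=\rho_n(1+O(\omega^7))>0$, so that $v_{n+1}<V$ and
\begin{equation}\label{crude}
q_{n+1}=q_n(1+O(\omega)).
\end{equation}
Moreover $v_{n+1}\ge1/2$, because $v_{n+1}>0$, $\|x_{n+1}\|\ge1$ and $|\zeta_{n+1}|\le2\omega^3$.

It remains to show that $\theta\le q_{n+1}\le\omega^{-2}$. For $n\le n_0+2$ this follows from (\ref{crude}), so let $n\ge n_0+3$. For $n_0<j\le n$ we have $y_j-x_j=g_{j-1}-t_{j-1}g_{j-1}^\perp$, and hence $\eta_j-\zeta_j=(1-t_{j-1})i\omega\zeta_j+O(\omega h_j)$. By (\ref{g}),
$$\zeta_{j+1}=\zeta_j\big(1+i\omega t_j-\omega^2t_j(1-t_{j-1})+O(\omega^3)\big).$$
Taking squared moduli over three steps, we obtain
\begin{equation}\label{growth}
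\frac{q_{n+1}^2}{q_{n-2}^2}=1+\omega^2\sum_{j=n-2}^nt_j(t_j+2t_{j-1}-2)+O(\omega^3).
\end{equation}
By (\ref{dy}), $y_n-y_{n-1}=x_{n-1}-x_{n-2}+O(\omega h_n)$, so $\epsilon_n\le(kt_{n-1}^2+t_{n-2}^2+O(\omega))h_n^2$. The definition of $t_n$ then gives
\begin{equation}\label{tlow}
2t_n+kt_{n-1}^2+t_{n-2}^2\ge1+q_n^{-2}+O(\omega).
\end{equation}
We distinguish three cases, using (\ref{crude}) in each.
\begin{itemize}
\item Let $q_{n-2}\le2\theta$. The right side of (\ref{tlow}) is at least $1+25k+O(\omega)>15+9k$, so one of $t_{n-2},t_{n-1},t_n$ exceeds $3$. The sum in (\ref{growth}) is then at least $3-1-1=1$. Hence $q_{n-2}\le q_{n+1}\le3\theta$.
\item Let $q_{n-2}\ge3$. By (\ref{tup}), $t_{n-3},\dots,t_n\le0.6$. By (\ref{tlow}), one of $t_{n-2},t_{n-1},t_n$ is at least $1/(k+4)$. The sum in (\ref{growth}) is then at most $-0.2/(k+4)$. Hence $2\le q_{n+1}\le q_{n-2}$.
\item If $2\theta<q_{n-2}<3$, then $\theta\le q_{n+1}\le4$.
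\end{itemize}
Thus $n+1$ is regular, and Claim 3 follows by induction.

\noindent\textbf{Claim 4.} If $n_0\le j\le n<j+m$, then $v'_{j+1}\le V$ and $v'_{j+1}-v_{n+1}\ge\rho_0\beta_j/2$.

The function $v\mapsto v+\rho(v)^2/\rho_0$ is increasing, and $v_{n_0}\le2\le V_{n_0}$. If $j\ge n_0$ and $v_j\le V_j$, then (\ref{dv}) gives
$$v_{j+1}\le v_j+\rho(v_j)^2/\rho_0\le V_j+\rho_0b_j^2\le V_{j+1}.$$
So $v_j\le V_j$, and hence $\rho_j\ge\rho_0\beta_j$, for all $j\ge n_0$. By (\ref{g}) and (\ref{dv}),
$$v'_{j+1}=v_j+\rho_j(1+O(\omega^2)),\qquad v_{n+1}=v_j+O(\omega\rho_j).$$
Thus $v'_{j+1}-v_{n+1}\ge\rho_j/2\ge\rho_0\beta_j/2$. Also $v'_{j+1}\le V$, because $\rho_j\le\rho_0(V-v_j)$.

\noindent\textbf{Claim 5.} Assertions ii.\ and iii.\ hold.

Form the cuts $C_j^1$ from the points $y_{j+1}$ above and the mapping $S$. We have
$$z_{j+1}=y_{j+1}+\delta_j(-1,0,1),\qquad\delta_j=\tfrac12\beta_j(v'_{j+1}-V+\rho_0)_+ .$$
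So $C_j^1=H$ if $\delta_j=0$, and $C_j^1=\{(v,\zeta,u):v'_{j+1}-v+u\ge\delta_j\}$ otherwise. For $j<n_0$ we have $v'_{j+1}\le2$, so $\delta_j=0$. For $j\ge n_0$, Claim 4 gives $\delta_j\le\rho_0\beta_j/2$, and hence $x_{n+1}\in C_j^1$ whenever $j\le n<j+m$. Adding these cuts therefore changes none of the projections, and ii.\ follows by induction.

The run with the identity does not depend on $\{\alpha_n\}$. By Theorem \ref{th1}, applied with $\alpha_n=0$, it converges to a zero $(v,\zeta,0)$ of $T$. The first coordinate of $T$ is at least $\rho(v)$, so $v\ge V$. Hence the limit is not fixed by $S$.
\end{proof}

\begin{corollary}\label{cor3}
Let $m\ge1$, and let $\{\alpha_n\}\subset[0,1]$ be nondecreasing. Algorithm \ref{alg2} converges strongly to $P_F(x_0)$ for all problems and all starting points if and only if $\sum(1-\alpha_n)^2=\infty$.
\end{corollary}
\begin{proof}
Here $\sup_{j\ge n}\beta_j=\beta_n$, so the assertion follows from Theorems \ref{th1} and \ref{th3}.
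\end{proof}

\begin{remark}
For Algorithm \ref{alg2} we have not decided the case in which $\{\beta_n\}$ is square summable but $\{\sup_{j\ge n}\beta_j\}$ is not. Theorem \ref{th3} also does not cover methods that keep the old halfspaces $Q_j$ or an unbounded number of cuts.
\end{remark}

\end{document}
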